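# On Exact Updating of Singular Values and Right Singular Vectors for Low-Rank-Plus-Sparse Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon and Zha proved that a rank-$k$ truncated SVD can be updated without loss if the Gram matrix of the documents is a positive semidefinite matrix of rank $k$ plus a multiple of the identity. We replace the multiple of the identity by an unknown symmetric matrix with arbitrary diagonal and at most $s$ nonzero entries above the diagonal in each column. In exact arithmetic, $r=k(s+2)+s+1$ random combinations of the documents, with $O(r)$ scalars per document, then determine all singular values and right singular vectors with probability one, after any number of updates. For $s\ge1$ this count is sharp: with $m$ terms, every semialgebraic method that is correct with probability one must store at least $r(m-r)$ real numbers. Our recovery procedure for this count is not efficient, but we also give a deterministic algorithm that uses polynomially many arithmetic operations and $O(k^4s+k^2+s)$ vectors. The left singular vectors take a second pass, and we prove that in general this cannot be avoided with a bounded number of vectors.

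## 1. Introduction

In latent semantic indexing (LSI), $n$ documents over $m$ terms form the columns of a matrix $A\in\mathbb R^{m\times n}$. Retrieval uses $\operatorname{best}_k(A)$, a best rank-$k$ approximation obtained from the singular value decomposition (SVD). When new documents $D$ arrive, one would like to obtain the SVD of $\hat B=[A,D]$ without returning to $A$. Simon and Zha [11, Theorem 3.5] found a case in which nothing is lost. If $\hat B$ has at least as many rows as columns and
$$\hat B^T\hat B=X+\sigma^2I,\qquad X\succeq0,\quad \operatorname{rank}X=k,\quad\sigma>0,\tag{1.1}$$
then
$$\operatorname{best}_k([A,D])=\operatorname{best}_k([\operatorname{best}_k(A),D]).\tag{1.2}$$

Zha and Zhang [16, 17] later gave necessary and sufficient conditions for assembling a truncated SVD from those of column blocks, along with perturbation bounds. To go beyond their conditions one must keep something other than a truncated SVD. Incremental, hierarchical, projection and sketching methods [3, 9, 10, 12, 14] apply to all matrices, but generally give approximations. Low-rank-plus-diagonal matrices can be estimated from matrix-vector products [7, 15], but forming $\hat B^T(\hat Bx)$ takes two passes through the documents. A low-rank matrix can be separated from a sparse one under incoherence assumptions [5], but that presupposes access to their sum. Even with a diagonal remainder, minimizing the rank is NP-hard [13].

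Under (1.1), documents are related only through $k$ topics, and all contain the same amount of unrelated material. A single quotation or near-duplicate can destroy this structure. We allow each document to have $s$ additional links to earlier ones.

DEFINITION 1.1. A *$(k,s)$-splitting* of a symmetric matrix $G$ is a decomposition $G=X+S$ in which $X\succeq0$, $\operatorname{rank}X\le k$, and each column of $S$ has at most $s$ nonzero entries strictly above the diagonal.

Only $k$ and $s$ are assumed known. The diagonal of $S$ and the positions, signs and sizes of its other entries are arbitrary. Any number of later documents may link to the same earlier one. We assume neither incoherence nor uniqueness of the splitting.

Our main result, Theorem 3.3, is that under this hypothesis
$$r=k(s+2)+s+1\tag{1.3}$$
stored vectors suffice, with probability one, to update all singular values and right singular vectors exactly. Theorem 4.2 shows that (1.3) is optimal among semialgebraic methods when $s\ge1$ and $m$ is large. Theorem 3.6 gives a deterministic polynomial algorithm with more vectors, which never computes a splitting. Corollary 3.4 lets the total number of topics grow without bound.

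Unlike (1.2), these one-pass results do not supply the left singular vectors. For classes of positive definite Gram matrices with a spectral gap, Theorems 3.7 and 4.3 identify the additional storage that these vectors require. It is at most $k$ vectors under (1.1), which recovers (1.2), and it is unbounded for general splittings.

Section 2 describes the algorithms and Section 3 proves their correctness. Section 4 contains examples and lower bounds, and Section 5 lists open questions.

## 2. New Updating Algorithms

All arithmetic is exact. We process documents $b_1,b_2,\ldots\in\mathbb R^m$ one at a time, which covers block updates as well. Write
$$B_t=[b_1,\ldots,b_t],\qquad G_t=B_t^TB_t,\qquad G_{t+1}=\begin{bmatrix}G_t&g\\ g^T&\|b_{t+1}\|^2\end{bmatrix}.$$
The singular values and right singular vectors of $B_t$ are obtained from $G_t$. The problem is therefore to find $g=B_t^Tb_{t+1}$ after $B_t$ has been discarded.

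Let $\mathcal R(\cdot)$ denote the column space, and call a vector $s$-sparse if it has at most $s$ nonzero entries. Define
$$\mathcal X(G)=\bigcup\mathcal R(X),\qquad \mathcal C(G)=\{x+w:\ x\in\mathcal X(G),\ w\text{ is }s\text{-sparse}\},$$
where the union runs over all $(k,s)$-splittings of $G$.

A splitting restricts to a splitting of every principal submatrix. Suppose that $G_{t+1}=FF^T+S$ is a splitting, that $F$ has rows $f_i^T$, and that $F_t$ consists of the first $t$ rows. Then $g=F_tf_{t+1}+w$ with $w$ $s$-sparse. Since $\mathcal R(F_t)=\mathcal R(F_tF_t^T)$,
$$g\in\mathcal C(G_t).\tag{2.1}$$

RANDOM CHECKSUMS. Let $\omega_1,\omega_2,\ldots\in\mathbb R^r$ be independent standard Gaussian vectors, and let $\Omega_t$ have rows $\omega_1^T,\ldots,\omega_t^T$. We keep the $r$ columns of $Y_t=B_t\Omega_t$, called checksums. When $b_{t+1}$ arrives, we record $\|b_{t+1}\|^2$ and
$$h_{t+1}=Y_t^Tb_{t+1}=\Omega_t^Tg,$$
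and set $Y_{t+1}=Y_t+b_{t+1}\omega_{t+1}^T$. This costs $O(r)$ operations per nonzero entry of the document.

To recover the Gram matrix from the record, solve successively for $t=1,2,\ldots$
$$g\in\mathcal C(G_t),\qquad\Omega_t^Tg=h_{t+1}.\tag{2.2}$$
Quantifier elimination makes this a finite computation. We make no claim about its efficiency.

DETERMINISTIC CHECKSUMS. Put
$$c=(k+1)(k+2)s,\qquad e=k(k+1)(c+1)+(k+1)s.\tag{2.3}$$
Between updates we keep at most $k$ *active* documents in full, with index set $K$. Every other document $i$ has been *retired* and given a coefficient vector $\nu_i$. This vector is $(k+1)$-sparse, and its first nonzero entry is a $1$ in position $i$. Coefficient vectors are padded with zeros as $t$ grows. We also keep
$$y_l=\sum_{i\text{ retired}}i^{\,l}B_t\nu_i,\qquad l=0,\ldots,2e-1.$$
When $b_{t+1}$ arrives, we do the following.

1. Compute $y_l^Tb_{t+1}=\sum_i i^{\,l}u_i$, where $u_i=\nu_i^Tg$. Recover $u$ as the $e$-sparse vector with these power sums.
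2. Compute $g_j=b_j^Tb_{t+1}$ for $j\in K$. Find the other entries of $g$, in decreasing order of index, from $g_i=u_i-\sum_{j>i}(\nu_i)_jg_j$.
3. Add $t+1$ to $K$. If now $|K|=k+1$, find $i\in K$ and a vector $\nu_i$ supported on $\{j\in K:j\ge i\}$, with $(\nu_i)_i=1$, such that
$$\#\{j<i:(G_{t+1}\nu_i)_j\ne0\}\le(k+1)^2s.\tag{2.4}$$
Retire $i$ and update the checksums.

Step 3 uses only the active documents and the vectors $g$ found when they arrived. Recording $\nu_i$, the squared norms, and the inner products of Steps 1 and 2 takes $O(k+e+1)$ scalars per document. This record reproduces $G_t$.

THE LEFT SINGULAR VECTORS. If $V_\ell$ holds $\ell$ leading right singular vectors, then
$$\operatorname{best}_\ell(B_t)=(B_tV_\ell)V_\ell^T,$$
so one further pass completes the truncated SVD. Retrieval does not need this pass. The score vector of a query $q$ is $(q^TB_t)V_\ell V_\ell^T$, and $q^TB_t$ is the output of ordinary lexical matching.

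With more information the second pass can be avoided. Suppose that the final Gram matrix lies in a known class $\mathcal G$ of positive definite matrices of order $N$, each with eigenvalues $\lambda_\ell>\lambda_{\ell+1}$. For $G$ of order $t$, consider all members of $\mathcal G$ with leading submatrix $G$. Restrict their dominant $\ell$-dimensional eigenspaces to the first $t$ coordinates, and let $\mathcal W(G)$ be the span of these restrictions. Besides the checksums we keep $Z_t=B_tW_t$, where $W_t$ is an orthonormal basis of $\mathcal W(G_t)$.

## 3. Justification for the Use of Checksums

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. We use the following standard facts [4].

- Projections of semialgebraic sets are semialgebraic. In particular, $\mathcal X(G)$ and $\mathcal C(G)$ are semialgebraic.
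- A semialgebraic map does not increase dimension. The dimension of its domain is at most that of its image plus the largest dimension of a fiber.
- A semialgebraic set of dimension $d$ has a projection onto some $d$ coordinates with nonempty interior.
- A semialgebraic map on a smooth semialgebraic manifold is smooth on a dense open subset.

The first lemma is a known principle of analog compression; see [1] for more general forms.

LEMMA 3.1. *Let $\mathcal C\subset\mathbb R^t$ be semialgebraic with $\dim\mathcal C<r$, and fix $g\in\mathcal C$. For almost every $\Omega\in\mathbb R^{t\times r}$, no other $g'\in\mathcal C$ satisfies $\Omega^Tg'=\Omega^Tg$.*

*Proof.* For each $g'\ne g$, the matrices with $\Omega^T(g'-g)=0$ form a space of dimension $(t-1)r$. The set of all such pairs $(g',\Omega)$ has dimension at most $\dim\mathcal C+(t-1)r<tr$. Its projection onto the second factor therefore has measure zero. □

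A matrix can have infinitely many splittings, and their ranges can span all of $\mathbb R^t$. Their union is nevertheless small.

LEMMA 3.2. *For a symmetric matrix $G$ of any order, $\dim\mathcal X(G)\le k(s+2)$.*

*Proof.* We eliminate through nonsingular principal submatrices of $X$, as in [13, Section 2]. The point is to choose the pivots as late as possible, so that only entries above the diagonal in the pivot columns matter.

Take a splitting with $X=FF^T$ and a vector $x=Fz$. Let
$$P=\{i:f_i\notin\operatorname{span}(f_j:j>i)\},\qquad P_i=\{p\in P:p>i\}.$$
The vectors $f_p$, $p\in P$, are linearly independent, so $|P|\le k$. For $i\notin P$, the vector $f_i$ is a combination of the $f_p$ with $p\in P_i$. Taking inner products with these vectors determines the coefficients and gives
$$x_i=X[i,P_i]\,X[P_i,P_i]^{-1}x[P_i],\qquad i\notin P,\tag{3.1}$$
with $x_i=0$ if $P_i$ is empty.

Let $E=\{(i,p):p\in P,\ i<p,\ S_{ip}\ne0\}$, so that $|E|\le ks$. Take as parameters
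$$x_p\ \text{ and }\ X_{pp}\quad(p\in P),\qquad X_{ip}\quad((i,p)\in E).$$
There are at most $2k+ks$ of them. By symmetry, every entry of $X$ in (3.1) has the form $X_{ip}$ with $i\le p$ and $p\in P$. Such an entry is either a parameter or equal to $G_{ip}$.

Thus $x$ lies in the image of a rational map that depends only on $G$, $P$ and $E$. There are finitely many choices of $P$ and $E$, and the bound follows. □

THEOREM 3.3. *Let the documents be chosen independently of the vectors $\omega_t$, and suppose that every $G_t$ has a $(k,s)$-splitting. Use $r=k(s+2)+s+1$ random checksums. Then, with probability one, (2.2) recovers $G_t$ for all $t$. Consequently the record determines all singular values and right singular subspaces of $B_t$. For every $\ell\le t$ it yields an orthonormal $V_\ell$ such that $B_tV_\ell V_\ell^T$ is a best rank-$\ell$ approximation of $B_t$.*

*Proof.* By Lemma 3.2, $\dim\mathcal C(G_t)\le k(s+2)+s<r$. By (2.1), this set contains the true column $g$. Neither the set nor the column depends on $\Omega_t$, so Lemma 3.1 shows that $g$ is almost surely the only solution of (2.2).

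There are countably many values of $t$, so almost surely this holds for all of them. The matrix $G_1$ is recorded, and induction on $t$ completes the proof. □

A bounded number of checksums still suffices if we limit only the number of topics in each document.

COROLLARY 3.4. *Let $k\ge1$. Suppose that every $G_t$ equals $FF^T+S$, where $S$ is as in Definition 1.1 and $F$ has any number of columns but only $k$-sparse rows. Then the conclusion of Theorem 3.3 holds with*
$$r=(k+1)!\,\bigl(2k(s+2)\bigr)^{k+1}+s+1,$$
*provided $\mathcal X(G)$ is replaced by the set of all $Fz$, with $F$ from such a representation of $G$ and $z$ $k$-sparse.*

*Proof.* The inclusion (2.1) still holds, so we only need to bound the dimension of the new set. We may take $F$ to have $kt$ columns. There are then finitely many choices for the supports $T_i$ of its rows and the support $T$ of $z$. Fix one choice, and let $d$ be the dimension of the corresponding set of vectors $Fz$. Choose a set $Q$ of $d$ coordinates on which its projection has nonempty interior.

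For $i\in Q$, enlarge $T_i\setminus T$ to size $k+1$ by adding elements used for no other index. The sunflower lemma [6] states that among more than $a!\,(p-1)^a$ distinct sets of size $a$ there are $p$ whose pairwise intersections coincide. Hence, if $d>(k+1)!\,(2k(s+2))^{k+1}$, there is such a family indexed by $\Pi\subset Q$ with $|\Pi|=2k(s+2)+1$. Its common intersection $T'$ has at most $k$ elements, none of them added.

Put $F'=F[\Pi,T\cup T']$. The matrices $(FF^T)[\Pi,\Pi]$ and $F'F'^T$ agree off the diagonal. Thus $F'F'^T$ is the low-rank part of a $(2k,s)$-splitting of $G[\Pi,\Pi]$, and its range contains $(Fz)[\Pi]$. By Lemma 3.2 the projection onto $\Pi$ has dimension less than $|\Pi|$. This contradicts the choice of $Q$. □

We turn to the deterministic algorithm, which uses two known subroutines. The first is Prony's method [8, Section 2.2], and the second appears in [2].

LEMMA 3.5. *Each of the following can be done with polynomially many arithmetic operations.*

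(a) *Recover an $e$-sparse vector $u\in\mathbb R^t$ from the sums $\sum_i i^{\,l}u_i$, $0\le l<2e$.*

(b) *Given linear equations in at most $k$ unknowns, of which some vector violates at most $a$, find a vector that violates at most $(k+1)a$.*

*Proof.* (a) Find a nonzero polynomial $p$ of degree at most $e$ with $\sum_i i^{\,l}p(i)u_i=0$ for $0\le l<e$. This is a linear system whose coefficients are the given sums. It is solved by a polynomial vanishing on the support of $u$. For any solution, the $e$-sparse vector $(p(i)u_i)$ is annihilated by $e$ Vandermonde rows and so is zero. The support of $u$ is therefore among the at most $e$ roots of $p$ in $\{1,\ldots,t\}$, and a Vandermonde system gives the values.

(b) While the system is inconsistent, delete an inclusion-minimal inconsistent subsystem. One can be found by removing equations one at a time and testing consistency. Its augmented rows are linearly independent, so it has at most $k+1$ equations. Each deleted subsystem contains an equation violated by the given vector, so there are at most $a$ deletions. Solve the remaining system. □

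THEOREM 3.6. *If every $G_t$ has a $(k,s)$-splitting, the deterministic algorithm recovers every $G_t$. Between updates it keeps at most $k+2e=O(k^4s+k^2+s)$ vectors in $\mathbb R^m$. Each update takes a number of arithmetic operations polynomial in $m$, $t$, $k$ and $s$.*

*Proof.* Each $\nu_i$ is a guess at a linear relation among the unknown vectors $f_j$. We show that the number of wrong guesses is bounded independently of $t$, so that the checksums can correct them.

Assume that the first $t$ documents have been processed correctly. Fix a splitting $G_{t+1}=FF^T+S$ with $f_j\in\mathbb R^k$. For a retired index $i$, put $\rho_i=F^T\nu_i$, and call $i$ *wrong* if $\rho_i\ne0$. We have
$$f_j^T\rho_i=(G_{t+1}\nu_i)_j-(S\nu_i)_j.$$
For $j<i$, the last term involves only entries above the diagonal in at most $k+1$ columns of $S$. Together with (2.4), this gives
$$\#\{j<i:f_j^T\rho_i\ne0\}\le(k+1)^2s+(k+1)s=c.\tag{3.2}$$

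Place the active documents in $k+1$ slots, each arriving document taking a free slot. Let $i_1<\cdots<i_p$ be the wrong indices that occupied one particular slot. Since
$$0<\|\rho_{i_a}\|^2=\sum_j(\nu_{i_a})_jf_j^T\rho_{i_a},$$
we can choose $j_a$ in the support of $\nu_{i_a}$ with $f_{j_a}^T\rho_{i_a}\ne0$. Document $i_a$ was retired before $i_{a+1}$ arrived, so $i_a\le j_a<i_{a+1}$. By (3.2), for each $b$ there are at most $c$ indices $a<b$ with $f_{j_a}^T\rho_{i_b}\ne0$.

Select the largest index $b$, discard these indices $a$, and repeat on what is left. At least $p/(c+1)$ indices are selected. On them the matrix $(f_{j_a}^T\rho_{i_b})$ is triangular with nonzero diagonal. Its rank is at most $k$, so $p\le k(c+1)$. Summing over the slots, there are at most $k(k+1)(c+1)$ wrong indices.

Now write $g=F_tf_{t+1}+w$ with $w$ $s$-sparse. Then
$$u_i=\rho_i^Tf_{t+1}+\nu_i^Tw.$$
If $j$ is in the support of $\nu_i$, then $i$ was active just after $j$ was added to $K$. Each $j$ therefore lies in at most $k+1$ supports, and $\nu_i^Tw\ne0$ for at most $(k+1)s$ indices. By (2.3), $u$ is $e$-sparse. Lemma 3.5(a) justifies Step 1, and Step 2 then gives $g$.

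For Step 3, the $k+1$ vectors $f_j$, $j\in K$, satisfy a nontrivial relation $F^T\nu=0$. Let $i$ be the first index in the support of $\nu$, and scale that entry to $1$. Then $G_{t+1}\nu=S\nu$ has at most $(k+1)s$ nonzero entries before position $i$. Apply Lemma 3.5(b) to the equations $(G_{t+1}\nu)_j=0$, $j<i$, trying each $i\in K$. At least one trial yields (2.4). □

We now return to the full conclusion (1.2).

THEOREM 3.7. *Let $\mathcal G$ be a semialgebraic class of positive definite matrices of order $N$, each with a $(k,s)$-splitting and with $\lambda_\ell>\lambda_{\ell+1}$. Let $w$ be the largest dimension of a space $\mathcal W(G)$, and suppose $\hat B^T\hat B\in\mathcal G$. Then $r+w$ stored vectors, with $r$ as in (1.3), suffice to compute $\operatorname{best}_\ell(\hat B)$ in one pass with probability one. Moreover, if $\hat B=[A,D]$ and $P$ is an orthogonal projector whose range contains $\mathcal W(A^TA)$, then*
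$$\operatorname{best}_\ell([A,D])=\operatorname{best}_\ell([AP,D]).\tag{3.3}$$

*Proof.* Theorem 3.3 supplies $G_t$, which determines $\mathcal W(G_t)$. Every extension of $G_{t+1}$ also extends $G_t$, so $\mathcal W(G_{t+1})\subset\mathcal W(G_t)\oplus\mathbb R$. Hence $W_{t+1}=\operatorname{diag}(W_t,1)C$ for a known matrix $C$, and $Z_{t+1}=[Z_t,b_{t+1}]C$. At the end, $V=W_N$ spans the dominant right singular subspace, and $Z_NV^T=\operatorname{best}_\ell(\hat B)$.

The projector $\hat P=\operatorname{diag}(P,I)$ fixes $V$, so
$$[AP,D]=\hat BVV^T+\hat B(I-VV^T)\hat P.$$
The two terms have orthogonal column spaces and orthogonal row spaces. The second has norm at most $\sigma_{\ell+1}(\hat B)<\sigma_\ell(\hat B)$. This proves (3.3). □

For the class (1.1), with $\sigma$ fixed and $\ell=k<N$, we have $\mathcal W(A^TA)\subset\mathcal R(A^TA-\sigma^2I)$. This space lies in the row space of $\operatorname{best}_k(A)$. Thus $w\le k$, and (3.3) contains (1.2).

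## 4. Examples and Lower Bounds

EXAMPLE 1. Truncation can fail under our hypothesis at every rank below $n$. Let $e_i$ denote the coordinate vectors, and take $A=[2e_1,\ldots,2e_{n-1},e_n]$ and $D=3e_n$. The largest singular value of $[A,D]$ is $\sqrt{10}$, while that of $[\operatorname{best}_j(A),D]$ is $3$ for every $j<n$. The Gram matrix has a $(0,1)$-splitting, so two random checksums recover it for every $n$.

The remaining examples apply to general methods. A *method with memory $M$* retains from $A$ only a vector $\Phi_\omega(A)\in\mathbb R^M$. Here $\omega$ is a random seed, stored free of charge, and each $\Phi_\omega$ is semialgebraic. This permits any bounded sequence of arithmetic operations, comparisons, QR decompositions and SVDs.

The answer may be any measurable function of $\omega$, $\Phi_\omega(A)$ and $D$, and $\Phi_\omega(A)$ is assumed jointly measurable. The method is *exact* if it is correct with probability one on each admissible input. Random checksums form such a method, with $M=rm+n(r+1)$.

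LEMMA 4.1. *Fix finitely many smooth manifolds of admissible inputs $(A,D)$. Suppose that for every semialgebraic $\Phi$ with values in $\mathbb R^M$ there is a diffeomorphism from a nonempty open subset of one of them onto an open subset of one of them, which preserves $\Phi(A)$ and $D$ and changes the correct answer at every point. Then no exact method has memory $M$.*

*Proof.* By Fubini's theorem, an exact method has a seed for which it is correct almost everywhere on all the manifolds. Diffeomorphisms preserve null sets, so for this seed it is correct at some point and at the image of that point. But it returns the same answer at both. □

EXAMPLE 2. Let $s\ge1$ and $r=k(s+2)+s+1$. Divide $1,\ldots,r$ into $k$ consecutive blocks of size $s+2$, followed by $s+1$ further indices. Let $p_a,q_a$ be the last two indices of block $a$. Let $G$ agree with $I_r$, except that $G_{p_aq_a}=G_{q_ap_a}=1/2$. Put
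$$\mathcal O=\{g\in\mathbb R^r:g_{p_a}g_{q_a}>0\text{ for all }a\}.$$

Suppose $g\in\mathcal O$ and $g_{r-1}g_r=0$. We claim that $\begin{bmatrix}G&g\\ g^T&\alpha\end{bmatrix}$ has a $(k,s)$-splitting for every $\alpha$. Let $g^{(a)}$ agree with $g$ on block $a$ and vanish elsewhere, and set
$$z_a=\sqrt{2g_{p_a}g_{q_a}},\qquad X=\sum_{a=1}^k\begin{bmatrix}g^{(a)}/z_a\\ z_a\end{bmatrix}\begin{bmatrix}g^{(a)}/z_a\\ z_a\end{bmatrix}^T.$$
Then $X_{p_aq_a}=1/2$. In the columns of a block, the remainder $S$ therefore has entries above the diagonal only in the first $s$ rows of that block. In the last column it has such entries only at the $s+1$ further indices, and one of these entries is zero. It has none in the other columns. This proves the claim.

THEOREM 4.2. *Let $s\ge1$, $r=k(s+2)+s+1$, $n\ge r$ and $m>r$. Suppose that an exact method returns the largest singular value of $[A,b]$ and a corresponding right singular vector, for all $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ whose joint Gram matrix has a $(k,s)$-splitting. Then $M\ge r(m-r)$.*

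*Proof.* Padding with zero columns reduces the problem to $n=r$. With $G$ and $\mathcal O$ from Example 2, define
$$\mathcal A=\{A:A^TA=G\},\qquad\mathcal M=\{(A,b):A\in\mathcal A,\ \|b\|^2>2,\ g=A^Tb\in\mathcal O\}.$$
For $i\in\{r-1,r\}$, let $\mathcal M_i$ be the hypersurface $g_i=0$ in $\mathcal M$. Both hypersurfaces consist of admissible inputs.

Since $\lambda_1(G)\le3/2<\|b\|^2$, the largest eigenvalue $\lambda$ of the joint Gram matrix is simple, and its eigenvector $v$ has $v_{r+1}\ne0$. Hence
$$g=(\lambda I-G)\,v[1{:}r]/v_{r+1},$$
so changing $g$ changes the answer.

Suppose $M<r(m-r)$, and let $\Phi$ be semialgebraic. The matrices $\xi$ with $A^T\xi=0$ are tangent to $\mathcal A$ and form a space of dimension $r(m-r)$. Pass to an open subset of $\mathcal A$ on which $\Phi$ is smooth and its differential has constant rank on this space. There we can choose locally a smooth, nowhere vanishing field $\xi(A)$ with
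$$A^T\xi=0,\qquad d\Phi(\xi)=0.$$
After shrinking the open set, each column of $\xi$ is either identically zero or nowhere zero. The flow $\dot A=\xi(A)$, $\dot b=0$ preserves $\Phi(A)$ and $b$, and it satisfies $\dot g=\xi^Tb$.

Fix $A$ in this open set and $g\in\mathcal O$ with $g_{r-1}=g_r=0$. Choose $y\perp\mathcal R(A)$ with $\|y\|^2>2$ that is not orthogonal to any nonzero column of $\xi(A)$. Put $b=AG^{-1}g+y$. The point $(A,b)$ lies on both hypersurfaces, and there $\dot g=\xi^Ty$ is nonzero exactly in the positions of the nonzero columns of $\xi$. There are two cases.

*Column $i$ of $\xi$ vanishes for some $i\in\{r-1,r\}$.* Then the flow preserves $\mathcal M_i$. Since $\dot g\ne0$, flowing for a short fixed time changes $g$ at every nearby point.

*Neither column vanishes.* Then the flow is transverse to both hypersurfaces. Following its trajectories gives a diffeomorphism from a neighborhood in $\mathcal M_{r-1}$ onto a neighborhood in $\mathcal M_r$. On the nonempty open subset where $g_r\ne0$, this map changes $g$.

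In both cases Lemma 4.1 gives a contradiction. □

For fixed $k$, $s\ge1$ and $n\ge r$, the optimal memory is thus $rm+O(1)$ as $m\to\infty$. The term $w$ in Theorem 3.7 is also necessary.

THEOREM 4.3. *Let $\mathcal G$ be as in Theorem 3.7, let $m\ge N$, and let $G$ be a leading submatrix of order $n$ of a member of $\mathcal G$. An exact method that returns $\operatorname{best}_\ell([A,D])$ on this class, where $A$ has $n$ columns, has $M\ge(m-N)\dim\mathcal W(G)$.*

*Proof.* Put $d=\dim\mathcal W(G)$. For $i=1,\ldots,d$, choose
$$\hat G_i=\begin{bmatrix}G&H_i\\ H_i^T&J_i\end{bmatrix}\in\mathcal G$$
and a vector $v_i$ in its dominant eigenspace, so that the vectors $x_i=v_i[1{:}n]$ form a basis of $\mathcal W(G)$. Let $R_i=(J_i-H_i^TG^{-1}H_i)^{1/2}$, which is nonsingular. The formula $D=AG^{-1}H_i+QR_i$ identifies $\mathcal M_i=\{\hat B:\hat B^T\hat B=\hat G_i\}$ with the manifold
$$\{(A,Q):A^TA=G,\ Q^TQ=I_{N-n},\ A^TQ=0\}.$$

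The matrices $\xi$ with $A^T\xi=0$, $Q^T\xi=0$ and rows in $\mathcal W(G)$ form a space of dimension $d(m-N)$. If $M$ is smaller, then as before some open set carries a smooth, nowhere vanishing field $\xi(A,Q)$ of this form with $d\Phi(\xi)=0$. After shrinking the set, $\xi x_i\ne0$ throughout for one fixed $i$.

The field $[\xi,0]$ is tangent to $\mathcal M_i$, because $\hat B^T\xi=0$. Its flow preserves $\Phi(A)$ and $D$. It moves $\operatorname{best}_\ell(\hat B)v_i=\hat Bv_i$ with nonzero velocity $\xi x_i$. Flowing for a short fixed time, we can apply Lemma 4.1. □

EXAMPLE 3. Let $\ell=1$, and let $\mathcal G$ consist of the $n$ matrices
$$\begin{bmatrix}I_n&e_i\\ e_i^T&2\end{bmatrix},\qquad i=1,\ldots,n.$$
Each has a $(0,1)$-splitting. The dominant eigenvector of the $i$th has support $\{i,n+1\}$, so $\mathcal W(I_n)=\mathbb R^n$. By Theorem 4.3, computing $\operatorname{best}_1$ exactly in one pass requires $n(m-n-1)$ real numbers, which is nearly all of $A$ when $m\gg n$. Two checksums suffice for all singular values and right singular vectors.

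## 5. Concluding Remarks

Exact updating of singular values and right singular vectors does not depend on the flat spectral tail in (1.1). It survives an unknown sparse perturbation of any size. For $s\ge1$ and large $m$, its cost in the model of Section 4 is exactly $k(s+2)+s+1$ vectors. By transposition, the same results cover the addition of terms when the term-term Gram matrix has a splitting, with left and right exchanged.

Two questions remain open. We do not know whether a polynomial algorithm can attain the optimal number of vectors, even within a constant factor. We have also assumed exact structure and exact arithmetic throughout. Prony's method can be badly conditioned, so a stable version for approximate splittings would need further ideas.
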